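\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newenvironment{proof}{\noindent {\bf Proof. }}{\hfill $\Box$ \newline\par}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{{\bf x}}
\newcommand{\A}{{\bf A}}
\newcommand{\B}{{\bf B}}
\newcommand{\Q}{{\bf Q}}
\newcommand{\W}{{\bf W}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\la}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\de}{\boldsymbol{\delta}}
\newcommand{\cA}{{\cal A}}

\title{The smallest convex relaxations equivalent to the Shor relaxation}
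\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Shor relaxation of a diagonal QCQP in $n$ variables can be written with $n$ convex quadratic constraints, and with fewer if some variables share their quadratic coefficients. We determine how many nonlinear constraints are needed when additional variables and linear constraints are free, and the relaxation must work for all linear objective terms and right-hand sides. The minimum is the nonnegative rank of a matrix of KKT multipliers. It is attained by aggregating the constraints $x_j^2\leq z_j$, and it cannot be lowered by using second order cone constraints or, under Slater's condition, arbitrary differentiable convex constraints. For QCQPs with two constraints it is always $O(n^{2/3})$, and it can be $\Theta(\log n)$ when the earlier formulations need at least $n$. For non-diagonal QCQPs we show that an equivalent second order cone relaxation exists if and only if the set of convex Lagrange multipliers is a polyhedron. For generic Hessian matrices and $m$ constraints, we determine up to one unit the smallest possible order of the semidefinite blocks. It is at most $(3+\sqrt{8m+1})/2$, whatever the number of variables.
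\end{abstract}

\section{Introduction}
Many results about the Shor relaxation \cite{Shor} of Quadratically Constrained Quadratic Programming (QCQP) problems start by replacing it with a simpler convex problem having the same optimal value. For simultaneously diagonalizable Hessian matrices, a Second Order Cone (SOC) relaxation is studied in \cite{BenTal14}. In \cite{Locatelli} the Shor relaxation of a diagonal QCQP is proved to be equivalent to two convex quadratic relaxations, whose KKT systems are then used to extend the exactness conditions of \cite{BurerYe}. For a single quadratic constraint, a reformulation with two convex quadratic functions is given in \cite{JiangLi}. For sparse problems the semidefinite constraint can be split into smaller blocks \cite{Fukuda}.
\newline\newline\noindent
Here we ask how far these simplifications can go. Let $N=\{1,\ldots,n\}$ and $M=\{1,\ldots,m\}$, with $m\geq 1$. We consider the problem
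\begin{equation}
\label{eq:qcqp}
\begin{array}{lll}
\min & \x^\top\A^0 \x + 2 {\bf c}^\top\x & \\ [4pt]
& \x^\top \A^i \x + 2 {\bf a}_i^\top \x \leq b_i & i\in M,
\end{array}
\end{equation}
where the symmetric matrices $\A^i$, $i\in M_0=M\cup\{0\}$, are referred to as the Hessian matrices. Its Shor relaxation is
\begin{equation}
\label{eq:shor}
\begin{array}{lll}
v^\star({\bf c},{\bf b})=\inf & \A^0\bullet {\bf X} + 2 {\bf c}^\top\x & \\ [4pt]
& \A^i \bullet {\bf X} + 2 {\bf a}_i^\top \x \leq b_i & i\in M \\ [4pt]
& {\bf X}-\x\x^\top \succeq {\bf O}.
\end{array}
\end{equation}
Infeasible problems have value $+\infty$. We set
$$
\A(\la)=\sum_{i\in M_0}\lambda_i\A^i,\qquad \Lambda=\{\la\geq {\bf 0}:\ \A(\la)\succeq {\bf O}\},\qquad \Gamma=\{\bmu:\ (1,\bmu)\in\Lambda\},
$$
and $\cA=\{\A(\la):\la\in\Lambda\}$. Thus $\Gamma$ is the set of multipliers for which the Lagrangian is convex. The following standard assumption is in force throughout.
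\begin{assum}
\label{ass:1}
There is $\bar{\bmu}\geq{\bf 0}$ such that $\A(1,\bar{\bmu})\succ{\bf O}$.
\end{assum}
It implies that $\Lambda$ has nonempty interior and is the closure of the cone generated by $\{1\}\times\Gamma$.

Problem (\ref{eq:qcqp}) is called diagonal if all its Hessian matrices are diagonal. For such problems, the first relaxation in \cite{Locatelli} is
\begin{equation}
\label{eq:first}
\begin{array}{lll}
\min & \sum_{j\in N} A^0_{jj} z_j+ 2{\bf c}^\top\x & \\ [4pt]
& \sum_{j\in N} A^i_{jj} z_j + 2{\bf a}_i^\top\x \leq b_i & i\in M \\[4pt]
& x_j^2 \leq z_j & j\in N.
\end{array}
\end{equation}
For the second one, $N$ is partitioned into classes $N_h$, $h\in H$, such that $A^i_{jj}=\xi^{ih}$ for all $j\in N_h$ and $i\in M$. With $d_h^*=\min_{j\in N_h}A^0_{jj}$, it reads
\begin{equation}
\label{eq:second}
\begin{array}{lll}
\min & \sum_{h\in H} d_h^* w_h +\sum_{h\in H} \sum_{j\in N_h} (A^0_{jj}-d_h^*)x_j^2 +2{\bf c}^\top\x & \\ [4pt]
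& \sum_{h\in H} \xi^{ih} w_h +2{\bf a}_i^\top\x\leq b_i & i\in M \\ [4pt]
& \sum_{j\in N_h} x_j^2 \leq w_h & h\in H.
\end{array}
\end{equation}
We always count a nonlinear objective as one nonlinear constraint. Then (\ref{eq:first}) has $n$ nonlinear constraints and (\ref{eq:second}) has at most $|H|+1$. A third formulation comes from the description of the Shor relaxation by convex Lagrangians \cite{Fujie}. As observed in \cite{Karzan}, if $\Gamma$ is a polyhedron, then one convex quadratic constraint for each of its vertices and extreme directions is enough. This raises the question addressed in this paper: {\em what is the least number of nonlinear constraints in a convex relaxation equivalent to (\ref{eq:shor})?}

The answer turns out to be
\begin{equation}
\label{eq:kappa}
\kappa=\min\left\{k:\ \cA\subseteq {\rm cone}\{\Q_1,\ldots,\Q_k\}\ \mbox{ for some }\ \Q_1,\ldots,\Q_k\succeq{\bf O}\right\},
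\end{equation}
with $\kappa=\infty$ if no such matrices exist. For diagonal QCQPs this is a nonnegative rank.

The closest earlier result is the theorem of Yannakakis \cite{Yannakakis}. It states that the extension complexity $xc(P)$ of a polytope $P$ of positive dimension, i.e., the least number of inequalities in a lifted linear description of $P$, equals the nonnegative rank of the slack matrix of any inequality description of $P$. In \cite{GPT} it is extended to lifts over a given convex cone. In \cite{Averkov,Fawzi,Saunderson} colouring arguments show that certain convex sets have no lift at all over finite products of simple cones. We borrow from these works the idea of colouring points by the position of their lifts. Our question is different, since for diagonal QCQPs lifts do exist, and only their nonlinear constraints are counted. We are not aware of earlier lower bounds of this kind for the Shor relaxation.
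\newline\newline\noindent
In Section \ref{sec:agg} we define equivalent relaxations and construct one with $\kappa$ convex quadratic constraints. In Section \ref{sec:lower} we prove that it is optimal for diagonal QCQPs, and we discuss the value of $\kappa$ in several cases. In Section \ref{sec:nondiag} we turn to non-diagonal QCQPs. There we prove the converse of the observation in \cite{Karzan}, and we study the order of the semidefinite blocks which are needed when SOC constraints do not suffice.

\section{A convex relaxation with aggregated constraints}
\label{sec:agg}
In (\ref{eq:shor})--(\ref{eq:second}) the quadratic forms $\x^\top\A^i\x$ are replaced by new quantities $y_i$, which are tied to $\x$ by convex constraints not involving ${\bf c}$ and ${\bf b}$. We take this as a definition.
\begin{defn}
\label{def:rel}
A convex relaxation is a convex set $C$ of points $\om=(\x,{\bf y},{\bf u})$, where ${\bf y}\in\R^{m+1}$ and ${\bf u}$ has any finite dimension, such that every $\x\in\R^n$ has a lift. A lift of $\x$ is a point $\om(\x)=(\x,{\bf y},{\bf u})\in C$ with $y_i=\x^\top\A^i\x$ for all $i\in M_0$. The relaxation is equivalent to the Shor relaxation if
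$$
p^\star({\bf c},{\bf b})=\inf\left\{y_0+2{\bf c}^\top\x:\ \ y_i+2{\bf a}_i^\top\x\leq b_i,\ i\in M,\ \ \om\in C\right\}
$$
equals $v^\star({\bf c},{\bf b})$ for all ${\bf c}\in\R^n$ and ${\bf b}\in\R^m$.
\end{defn}
The set $C$ may depend in any way on the Hessian matrices and on the vectors ${\bf a}_i$. Sets which also depend on ${\bf b}$ are considered in Section \ref{sec:fixed}.

We denote the Lagrangian of (\ref{eq:qcqp}) by
$$
L(\x,\bmu)=\x^\top\A(1,\bmu)\x+2\Big({\bf c}+\sum_{i\in M}\mu_i{\bf a}_i\Big)^\top\x-\bmu^\top{\bf b}.
$$
By Assumption \ref{ass:1} the semidefinite dual of (\ref{eq:shor}) is strictly feasible. Hence conic duality gives, for all ${\bf c}$ and ${\bf b}$, including those for which (\ref{eq:shor}) is infeasible,
\begin{equation}
\label{eq:dual}
v^\star({\bf c},{\bf b})=\sup_{\bmu\in\Gamma}\ \inf_{\x\in\R^n}L(\x,\bmu).
\end{equation}
The inequalities in the next proposition were used in \cite{KimKojima} to weaken the Shor relaxation. The proposition, an easy consequence of (\ref{eq:dual}), gives a condition under which nothing is lost.
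\begin{prop}
\label{prop:upper}
Let ${\cal K}$ be a set of positive semidefinite matrices with $\cA\subseteq{\rm cone}({\cal K})$. If the semidefinite constraint in (\ref{eq:shor}) is replaced by
\begin{equation}
\label{eq:K}
\x^\top\Q\x\leq \Q\bullet{\bf X},\qquad \Q\in{\cal K},
\end{equation}
then the resulting convex relaxation is equivalent to the Shor relaxation.
\end{prop}
\begin{proof}
Here ${\bf u}={\bf X}$ and $y_i=\A^i\bullet{\bf X}$, and ${\bf X}=\x\x^\top$ gives a lift. Since (\ref{eq:K}) follows from ${\bf X}\succeq\x\x^\top$, we have $p^\star\leq v^\star$. Now let $(\x,{\bf X})$ be feasible for the new relaxation and let $\bmu\in\Gamma$. Since $\A(1,\bmu)\in{\rm cone}({\cal K})$, we have $\A(1,\bmu)\bullet{\bf X}\geq\x^\top\A(1,\bmu)\x$. Therefore
$$
\A^0\bullet{\bf X}+2{\bf c}^\top\x\ \geq\ \A^0\bullet{\bf X}+2{\bf c}^\top\x+\sum_{i\in M}\mu_i\left(\A^i\bullet{\bf X}+2{\bf a}_i^\top\x-b_i\right)\ \geq\ L(\x,\bmu),
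$$
and (\ref{eq:dual}) gives $p^\star\geq v^\star$.
\end{proof}
From now until the end of Section \ref{sec:lower} the QCQP is diagonal. Let $\bnu(\la)$ be the diagonal of $\A(\la)$, i.e.,
$$
\nu_j(\la)=\sum_{i\in M_0}\lambda_iA^i_{jj},\qquad j\in N.
$$
In the KKT system of (\ref{eq:first}), $\nu_j(1,\bmu)$ is the multiplier of the constraint $x_j^2\leq z_j$. Consider the $m$-dimensional polytope
$$
\Pi=\Big\{\la:\ \bnu(\la)\geq{\bf 0},\ \ \la\geq{\bf 0},\ \ \sum_{i\in M_0}\lambda_i=1\Big\},
$$
and let ${\bf S}$ be the nonnegative matrix having a row $\bnu(\la)^\top$ for each vertex $\la$ of $\Pi$. Its nonnegative rank ${\rm rank}_+({\bf S})$ is the least number of nonnegative vectors whose conic hull contains all its rows.

The inclusion in (\ref{eq:kappa}) is preserved if each $\Q_l$ is replaced by its diagonal part. Hence $\kappa$ is the least $k$ for which there are ${\bf q}_1,\ldots,{\bf q}_k\in\R^n_+$ with
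\begin{equation}
\label{eq:cover}
\bnu(\la)\in{\rm cone}\{{\bf q}_1,\ldots,{\bf q}_k\}\qquad\forall\ \la\in\Lambda.
\end{equation}
In other words, $\kappa={\rm rank}_+({\bf S})$. By Proposition \ref{prop:upper}, whenever (\ref{eq:cover}) holds the Shor relaxation is equivalent to
\begin{equation}
\label{eq:agg}
\begin{array}{lll}
\min & \sum_{j\in N} A^0_{jj} z_j+ 2{\bf c}^\top\x & \\ [4pt]
& \sum_{j\in N} A^i_{jj} z_j + 2{\bf a}_i^\top\x \leq b_i & i\in M \\[4pt]
& \sum_{j\in N}q_{lj}\,(x_j^2-z_j)\leq 0 & l=1,\ldots,k.
\end{array}
\end{equation}
The unit vectors give (\ref{eq:first}). The indicator vectors of the classes $N_h$, together with the vector with entries $A^0_{jj}-d_h^*$, $j\in N_h$, $h\in H$, give (\ref{eq:second}) after the substitution $w_h=\sum_{j\in N_h}z_j$.

\section{The minimum number of nonlinear constraints}
\label{sec:lower}
We compare (\ref{eq:agg}) with a much larger class of convex problems.
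\begin{defn}
\label{def:size}
A description of size $k$ of a set $C$ consists of any finite number of linear inequalities and of $k$ constraints $g_l(\om)\leq0$, where each $g_l$ is one of the following:
\begin{itemize}
\item a convex quadratic function;
\item a SOC function $\|{\bf F}\om+{\bf f}\|-{\bf d}^\top\om-d_0$, of any dimension;
\item a differentiable convex function on the whole space which is negative at some point of $C$.
\end{itemize}
\end{defn}
Both requirements in the last item are needed for the count to be meaningful. Without them, all constraints could be merged into $\max_l g_l\leq0$ or into $\sum_l\max\{g_l,0\}^2\leq 0$.

We need two lemmas. The first one does not use the diagonal structure.
\begin{lem}
\label{lem:valid}
Let $C$ be equivalent to the Shor relaxation. For $\la\in\Lambda$ and $\bar{\x}\in\R^n$, the affine function
\begin{equation}
\label{eq:ell}
\ell(\om)=\la^\top{\bf y}-2\bar{\x}^\top\A(\la)\x+\bar{\x}^\top\A(\la)\bar{\x}
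\end{equation}
is nonnegative on $C$, and $\ell(\om(\x))=(\x-\bar{\x})^\top\A(\la)(\x-\bar{\x})$ at every lift.
\end{lem}
\begin{proof}
The formula at lifts is immediate. For nonnegativity it is enough to show that $\la^\top\hat{\bf y}\geq\hat{\x}^\top\A(\la)\hat{\x}$ for all $(\hat{\x},\hat{\bf y},\hat{\bf u})\in C$. By homogeneity and continuity we may take $\la=(1,\bmu)$. Choose
$$
b_i=\hat{y}_i+2{\bf a}_i^\top\hat{\x},\quad i\in M,\qquad {\bf c}=-\A(\la)\hat{\x}-\sum_{i\in M}\mu_i{\bf a}_i.
$$
Then $\hat{\x}$ minimizes the convex function $L(\cdot,\bmu)$, and the given point of $C$ is feasible in Definition \ref{def:rel}. By (\ref{eq:dual}),
$$
\hat{\x}^\top\A(\la)\hat{\x}+2{\bf c}^\top\hat{\x}-\sum_{i\in M}\mu_i\hat{y}_i=L(\hat{\x},\bmu)\leq v^\star({\bf c},{\bf b})=p^\star({\bf c},{\bf b})\leq\hat{y}_0+2{\bf c}^\top\hat{\x},
$$
which is the required inequality.
\end{proof}
\begin{lem}
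\label{lem:star}
Let $X_1,\ldots,X_s$ be infinite sets, and let their product be coloured with finitely many colours. Then there are points $\bar{\x},\x^1,\ldots,\x^s$ of the same colour such that $\x^j$ differs from $\bar{\x}$ exactly in the $j$-th component.
\end{lem}
\begin{proof}
Let $\chi$ be the number of colours, and restrict each $X_j$ to $T>s\chi$ elements. The resulting grid has $sT^{s-1}$ lines parallel to the axes. On each line at most $\chi$ points have a colour which appears only once on that line. Since $s\chi T^{s-1}<T^s$, some grid point $\bar{\x}$ shares its colour with another point on each of the $s$ lines through it.
\end{proof}
We can now prove the main result.
\begin{thm}
\label{thm:main}
For a diagonal QCQP, the minimum size of a description of a convex relaxation equivalent to the Shor relaxation is $\kappa={\rm rank}_+({\bf S})$. It is attained by a relaxation of the form (\ref{eq:agg}).
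\end{thm}
\begin{proof}
Section \ref{sec:agg} gives a relaxation of size $\kappa$. Conversely, let $C$ be an equivalent relaxation with a description of size $k$.

We first arrange that Slater's condition holds. Suppose that some $g_l$ vanishes on all of $C$. If $g_l$ is quadratic, it vanishes on the affine hull of $C$, and we replace the constraint by the equations of this hull. If $g_l$ is a SOC function, then $\om\mapsto({\bf d}^\top\om+d_0,{\bf F}\om+{\bf f})$ maps $C$ to a convex subset of the boundary of the second order cone. Such a subset lies in a ray of the cone, and we replace the constraint by membership in that ray. In both cases the new constraints are linear and $C$ is unchanged. Afterwards each remaining $g_l$ is negative at some point of $C$, and the average of these points makes all of them negative.

Next, fix a lift $\om(\x)$ for each $\x\in\R^n$. As the colour of $\x$, record which linear and nonlinear constraints are active at $\om(\x)$, and which SOC constraints have ${\bf F}\om(\x)+{\bf f}={\bf 0}$. By Lemma \ref{lem:star} there are points $\bar{\x}$ and $\x^j=\bar{\x}+t_j{\bf e}_j$, $j\in N$, of the same colour, where $t_j\neq0$ and ${\bf e}_j$ is the $j$-th unit vector. Set
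$$
\bar{\om}=\om(\bar{\x}),\qquad \de^j=\om(\x^j)-\bar{\om}.
$$
Let $J$ be the set of nonlinear constraints active at $\bar{\om}$, excluding the SOC constraints with ${\bf F}\bar{\om}+{\bf f}={\bf 0}$. For $l\in J$ the function $g_l$ is differentiable at $\bar{\om}$, and we define
$$
q_{lj}=-\frac{\nabla g_l(\bar{\om})^\top\de^j}{t_j^2},\qquad j\in N.
$$
By convexity $\nabla g_l(\bar{\om})^\top\de^j\leq g_l(\om(\x^j))-g_l(\bar{\om})=0$, so that ${\bf q}_l\geq{\bf 0}$.

We claim that these vectors satisfy (\ref{eq:cover}). Let $\la\in\Lambda$. By Lemma \ref{lem:valid}, $\bar{\om}$ minimizes the function (\ref{eq:ell}) over $C$. The KKT conditions \cite[Theorems 28.2 and 28.3]{Rockafellar} give
\begin{equation}
\label{eq:kkt}
\nabla\ell+\sum_l\gamma_l{\bf s}_l={\bf 0},\qquad\gamma_l\geq0,
\end{equation}
where the sum runs over all constraints active at $\bar{\om}$, linear ones included, and ${\bf s}_l$ is a subgradient at $\bar{\om}$ of the $l$-th constraint function. We multiply (\ref{eq:kkt}) by $\de^j$ and examine the terms.
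\begin{itemize}
\item By Lemma \ref{lem:valid}, $\nabla\ell^\top\de^j=\ell(\om(\x^j))-\ell(\bar{\om})=t_j^2\nu_j(\la)$.
\item A linear constraint active at $\bar{\om}$ is also active at $\om(\x^j)$, so that ${\bf s}_l^\top\de^j=0$.
\item For an active SOC constraint outside $J$, both ${\bf F}\om+{\bf f}$ and ${\bf d}^\top\om+d_0$ vanish at $\bar{\om}$ and at $\om(\x^j)$. All its subgradients have the form ${\bf F}^\top\boldsymbol{\theta}-{\bf d}$, so that again ${\bf s}_l^\top\de^j=0$.
\item For $l\in J$ we have ${\bf s}_l^\top\de^j=-t_j^2q_{lj}$.
\end{itemize}
Hence $\bnu(\la)=\sum_{l\in J}\gamma_l{\bf q}_l$. The vectors ${\bf q}_l$ do not depend on $\la$, and therefore $\kappa\leq|J|\leq k$.
\end{proof}
In particular, the minimum does not depend on the linear terms ${\bf a}_i$. The following bounds will be used to evaluate it.
\begin{prop}
\label{prop:bounds}
Let $\rho$ be the dimension of the span of $\A^0,\ldots,\A^m$. Then
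$$
\rho\leq\kappa\leq\min\{n,|H|+1\},\qquad xc(\Pi)-m-1\leq\kappa\leq xc(\Pi).
$$
\end{prop}
\begin{proof}
Since $\Lambda$ has nonempty interior, $\cA$ spans a space of dimension $\rho$, so that $\kappa\geq\rho$. The bounds $n$ and $|H|+1$ come from the two choices described after (\ref{eq:agg}). A slack matrix of $\Pi$ is obtained by appending to ${\bf S}$ the $m+1$ columns of the inequalities $\lambda_i\geq0$. Appending a nonnegative column raises the nonnegative rank by zero or one, and Yannakakis' theorem gives the remaining bounds.
\end{proof}

\subsection{The cases $|M|=1$ and $|H|=1$}
If $|M|=1$, then $\Pi$ is a segment and $\kappa\leq2$, in agreement with \cite{JiangLi}.

Now suppose that the matrix $(\xi^{ih})$ has rank $|H|$. Then $\A^1,\ldots,\A^m$ span all diagonal matrices which are constant on the classes. So $\rho=|H|$ if the objective of (\ref{eq:second}) is linear, and $\rho=|H|+1$ otherwise. In both cases (\ref{eq:second}) has minimum size. This covers problems with ball, reverse ball and linear constraints, not all linear, for which $|H|=1$.

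\subsection{The case $|M|=2$}
With two constraints a large reduction is always possible as $n$ grows, even if no two variables share their coefficients.
\begin{prop}
For diagonal QCQPs with two constraints, $\kappa=O(n^{2/3})$, with a constant independent of the data. For each $n\geq3$ there is such a problem with $\kappa\geq\sqrt{2n}-3$.
\end{prop}
\begin{proof}
Here $\Pi$ is a polygon with at most $n+3$ edges. Every convex $n$-gon has extension complexity $O(n^{2/3})$ \cite{Shitov}, and Proposition \ref{prop:bounds} gives the first statement. Some convex $n$-gons have extension complexity at least $\sqrt{2n}$ \cite{FRT}. Place an affine copy of one of them inside the unit simplex of $\R^3$, and write its edge inequalities in the homogeneous form $\nu_j(\la)\geq0$, $j\in N$. Their coefficients define diagonal matrices $\A^0,\A^1,\A^2$ for which $\Pi$ is the given polygon. A point in its relative interior shows that Assumption \ref{ass:1} holds, and Proposition \ref{prop:bounds} applies again.
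\end{proof}
In the next example the optimal size is exponentially smaller than the sizes of the three formulations recalled in the Introduction.
\begin{exam}
For $n\geq 3$ consider the problem
$$
\begin{array}{ll}
\min & \sum_{j\in N} j^2x_j^2+2{\bf c}^\top\x \\ [4pt]
& -\sum_{j\in N} j\,x_j^2+2{\bf a}_1^\top\x\leq b_1 \\ [4pt]
& \sum_{j\in N} x_j^2+2{\bf a}_2^\top\x\leq b_2.
\end{array}
$$
We have $|H|=n$ and $\nu_j(\la)=\lambda_0j^2-\lambda_1j+\lambda_2$. At an extreme ray of $\Lambda$ two of the defining inequalities are active, and two zeros of $\bnu(\la)$ must be consecutive. This leaves $n+3$ extreme rays, along which $\nu_j$ is proportional to
$$
1,\qquad j^2,\qquad n-j,\qquad (j-i)(j-i-1),\quad i=0,\ldots,n-1.
$$
The last $n$ vectors have distinct supports. Under (\ref{eq:cover}) each of these supports is a union of supports of vectors ${\bf q}_l$, so that $2^\kappa\geq n$.

For an upper bound we use the folding technique of \cite{BenTal01,Hrubes}. Let $p=\lceil\log_2n\rceil$, let $\Delta_l(t)$ be the distance from $t$ to $2^l\mathbb{Z}$, and let $\phi_l=\Delta_{l+1}-2^{l-1}$. Then $|\phi_l|=2^{l-1}-\Delta_l$. Denoting positive and negative parts by $\phi_l^+$ and $\phi_l^-$, we obtain
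$$
(\Delta_{l+1}(j)-\Delta_{l+1}(t))^2=(\Delta_l(j)-\Delta_l(t))^2+4\phi_l^-(t)\phi_l^+(j)+4\phi_l^+(t)\phi_l^-(j).
$$
Take $t=i+\frac12$ and sum over $l=1,\ldots,p$. The function $\Delta_{p+1}$ is the identity on $[0,2^p]$, while $\Delta_1(j)\in\{0,1\}$ and $\Delta_1(t)=\frac12$. Hence
$$
(j-i)(j-i-1)=(j-t)^2-\frac14=4\sum_{l=1}^p\left[\phi_l^-(t)\phi_l^+(j)+\phi_l^+(t)\phi_l^-(j)\right].
$$
So (\ref{eq:cover}) holds for the vectors with entries $1$, $j^2$, $n-j$ and $\phi_l^\pm(j)$, $l=1,\ldots,p$, and
$$
\log_2n\leq\kappa\leq2\lceil\log_2n\rceil+3.
$$
For $n=10^6$, relaxation (\ref{eq:agg}) gives the Shor bound with $43$ convex quadratic constraints.
\end{exam}

\subsection{The case $|M|$ arbitrary}
In general, a smallest relaxation is hard to find.
\begin{prop}
Computing the minimum size in Theorem \ref{thm:main} is NP-hard, even for convex diagonal QCQPs.
\end{prop}
\begin{proof}
Take a nonnegative $m\times n$ matrix $\B$, without loss of generality with no zero column. Let $\A^0={\bf O}$, and let the diagonal of $\A^i$ be the $i$-th row of $\B$. Then Assumption \ref{ass:1} holds, $\Lambda$ is the nonnegative orthant, and $\kappa={\rm rank}_+(\B)$. Computing the nonnegative rank is NP-hard \cite{Vavasis}.
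\end{proof}
\begin{rem}
For random data $\kappa$ can be very small. Fix $m\geq2$, let $\A^m={\bf I}$, and let the diagonal entries of the other Hessian matrices be independent standard Gaussian variables. Then $|H|=n$ almost surely. However, the inequality $\nu_j(\la)\geq0$ is redundant unless $(A^0_{jj},\ldots,A^{m-1}_{jj})$ is a vertex of the convex hull of these $n$ points of $\R^m$. The expected number of vertices is $O((\log n)^{(m-1)/2})$ \cite{Raynaud}. Since $xc(\Pi)$ is at most the number of facets of $\Pi$, the expected value of $\kappa$ has the same bound.
\end{rem}

\subsection{The case of a fixed right-hand side}
\label{sec:fixed}
A relaxation designed for a single vector ${\bf b}$ may be smaller. For $\A^0=-{\bf I}$ and the constraints $x_j^2\leq1$, $j\in N$, we have $\kappa=n$, but the Shor relaxation is a linear program over a box. We show that no such gain is possible for a class of problems with repeated coefficients.

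Partition $N$ into groups $G$ on which the diagonal of each $\A^i$, $i\in M_0$, is constant. Let $V_G\subseteq\R^G$ be the span of the subvectors $({\bf a}_i)_G$, $i\in M$.
\begin{prop}
Fix ${\bf b}$. Assume that each $V_G$ has codimension at least two, and that all constraints of (\ref{eq:qcqp}) are active at a point $\hat{\x}$ with $\hat{\x}_G\notin V_G$ for all $G$. Let $C$ be a convex set of points $(\x,y_0,{\bf u})$ such that:
\begin{itemize}
\item for each feasible $\x$, the set $C$ contains a point $(\x,\x^\top\A^0\x,{\bf u})$;
\item for each ${\bf c}$, the infimum of $y_0+2{\bf c}^\top\x$ over $C$ is $v^\star({\bf c},{\bf b})$.
\end{itemize}
Then every description of $C$ has size at least $\kappa$.
\end{prop}
\begin{proof}
Add variables $y_i$ and the linear equations $y_i=b_i-2{\bf a}_i^\top\x$, $i\in M$. The proof of Lemma \ref{lem:valid} now uses only the given vector ${\bf b}$, so its conclusion holds. Let $X_G$ be the set of vectors in $\R^G$ with the same norm and the same projection on $V_G$ as $\hat{\x}_G$. It is a sphere of positive radius and positive dimension, hence infinite. At each point of $\prod_GX_G$ all constraints are active, so that each such point has a lift.

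We repeat the proof of Theorem \ref{thm:main}, applying Lemma \ref{lem:star} to this product. We obtain $\bar{\x}$ and points $\x^G$ which differ from it only within the group $G$. For $j\in G$ set $\x^j=\x^G$ and $t_j=\|\x^G-\bar{\x}\|$. The identity $\ell(\om(\x^j))=t_j^2\nu_j(\la)$ still holds, and the rest of the proof is unchanged.
\end{proof}

\section{Non-diagonal QCQPs}
\label{sec:nondiag}
We now allow arbitrary symmetric Hessian matrices, and we consider relaxations defined by finitely many Linear Matrix Inequalities (LMIs) ${\bf G}_l(\om)\succeq{\bf O}$. Linear inequalities are LMIs of order one. Since $\A(\la)$ is no longer determined by its diagonal, we replace the colouring argument by a differentiable choice of lifts. Smooth local choices of lifts are used in \cite{Scheiderer18} to prove that certain sets have no semidefinite representation.
\begin{lem}
\label{lem:lmi}
Let $C=\{\om:{\bf G}_l(\om)\succeq{\bf O}\ \forall\, l\}$ be equivalent to the Shor relaxation. Then there is $\bar{\om}\in C$ with the following property. If ${\bf G}_l(\bar{\om})$ has rank $\rho_l$ and nullity $d_l$, then there are matrices $\B_{ls}\in\R^{n\times d_l}$, $s=1,\ldots,\rho_l$, such that every $\A\in\cA$ can be written as
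\begin{equation}
\label{eq:decomp}
\A=\sum_l\sum_{s=1}^{\rho_l}\B_{ls}\Z_l\B_{ls}^\top,\qquad\Z_l\succeq{\bf O}.
\end{equation}
Indices with $\rho_l=0$ or $d_l=0$ give no term.
\end{lem}
\begin{proof}
The set of lifts is semialgebraic, so we can choose $\x\mapsto\om(\x)$ to be a semialgebraic map. On some nonempty open set this map is continuously differentiable and the rank of each ${\bf G}_l(\om(\x))$ is constant (see \cite[Chapters 6 and 7]{Dries} for these facts). Fix $\bar{\x}$ in this set and let $\bar{\om}=\om(\bar{\x})$. After a constant congruence of each LMI, for $\x$ near $\bar{\x}$ we have
$$
{\bf G}_l(\om(\x))=\left(\begin{array}{cc}{\bf E}_l(\x)&{\bf F}_l(\x)\\ {\bf F}_l(\x)^\top&{\bf F}_l(\x)^\top{\bf E}_l(\x)^{-1}{\bf F}_l(\x)\end{array}\right),\qquad{\bf E}_l(\bar{\x})={\bf I}_{\rho_l},\quad{\bf F}_l(\bar{\x})={\bf O}.
$$
The form of the last block follows from the constancy of the rank. If $\rho_l=0$, the whole matrix vanishes near $\bar{\x}$. Define $\B_{ls}$ by requiring that the $s$-th row of the derivative of ${\bf F}_l$ at $\bar{\x}$ in direction ${\bf v}$ is ${\bf v}^\top\B_{ls}$.

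Let $\la\in\Lambda$, and let $\ell$ be as in (\ref{eq:ell}), so that its minimum over $C$ is $\ell(\bar{\om})=0$. Take $\om^0$ in the relative interior of $C$. The kernel of ${\bf G}_l(\om^0)$ is contained in that of ${\bf G}_l(\om)$ for all $\om\in C$, and hence for all $\om$ in the affine hull of $C$. Restricting each LMI to the range of ${\bf G}_l(\om^0)$ thus gives a strictly feasible description of $C$ within its affine hull. By semidefinite duality there are ${\bf Y}_l\succeq{\bf O}$ with
$$
\ell(\om)=\sum_l{\bf Y}_l\bullet{\bf G}_l(\om)\qquad\forall\ \om\in C.
$$
Since $\ell(\bar{\om})=0$, each ${\bf Y}_l$ vanishes outside its last diagonal block $\Z_l\succeq{\bf O}$, of order $d_l$. For $\x=\bar{\x}+t{\bf v}$ with $t$ small, Lemma \ref{lem:valid} gives
$$
t^2\,{\bf v}^\top\A(\la){\bf v}=\sum_l\Z_l\bullet\left({\bf F}_l(\x)^\top{\bf E}_l(\x)^{-1}{\bf F}_l(\x)\right).
$$
Dividing by $t^2$ and letting $t\rightarrow0$, we obtain ${\bf v}^\top\A(\la){\bf v}=\sum_{l,s}{\bf v}^\top\B_{ls}\Z_l\B_{ls}^\top{\bf v}$ for all ${\bf v}$, which is (\ref{eq:decomp}).
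\end{proof}
The first consequence concerns SOC relaxations. The sufficiency of the polyhedrality of $\Gamma$ is the observation from \cite{Karzan} recalled in the Introduction.
\begin{thm}
\label{thm:soc}
A relaxation equivalent to the Shor relaxation and defined by finitely many linear, convex quadratic and SOC constraints exists if and only if $\Gamma$ is a polyhedron. In that case the minimum number of nonlinear constraints is $\kappa$.
\end{thm}
\begin{proof}
If $\kappa<\infty$, Proposition \ref{prop:upper} gives such a relaxation with $\kappa$ nonlinear constraints. Conversely, take one with $k$ nonlinear constraints. A convex quadratic constraint can be written as one SOC constraint, and $\|{\bf v}\|\leq\tau$ is equivalent to
$$
\left(\begin{array}{cc}\tau&{\bf v}^\top\\{\bf v}&\tau{\bf I}\end{array}\right)\succeq{\bf O}.
$$
A positive semidefinite matrix of this form is zero or has nullity at most one. So in (\ref{eq:decomp}) each nonlinear constraint gives either no term or a nonnegative multiple of the fixed matrix $\Q_l=\sum_s\B_{ls}\B_{ls}^\top\succeq{\bf O}$. Linear constraints give no term. Hence $\kappa\leq k$.

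It remains to show that $\kappa<\infty$ exactly when $\Gamma$ is a polyhedron. If $\Q_1,\ldots,\Q_k$ are as in (\ref{eq:kappa}), then $\Gamma=\{\bmu\geq{\bf 0}:\A(1,\bmu)\in{\rm cone}\{\Q_1,\ldots,\Q_k\}\}$, which is a polyhedron. If $\Gamma$ is a polyhedron, so is $\Lambda$, and $\cA$ is generated by finitely many positive semidefinite matrices.
\end{proof}
When $\Gamma$ is not a polyhedron, larger blocks are needed. For block diagonal QCQPs, the use of one semidefinite condition for each block is suggested in \cite{Locatelli}. The next theorem shows that constraints of this form achieve the smallest possible order, provided that the blocks may be arbitrary, possibly overlapping, subspaces.
\begin{thm}
\label{thm:blocks}
Let $d\geq1$. A relaxation equivalent to the Shor relaxation and defined by LMIs of order at most $d+1$ exists if and only if there are finitely many matrices $\B_l\in\R^{n\times d}$ such that
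\begin{equation}
\label{eq:width}
\cA\subseteq\Big\{\sum_l\B_l\Z_l\B_l^\top:\ \Z_l\succeq{\bf O}\Big\}.
\end{equation}
In that case the semidefinite constraint in (\ref{eq:shor}) can be replaced by
\begin{equation}
\label{eq:small}
\left(\begin{array}{cc}1&\x^\top\B_l\\ \B_l^\top\x&\B_l^\top{\bf X}\B_l\end{array}\right)\succeq{\bf O}\qquad\forall\ l.
\end{equation}
\end{thm}
\begin{proof}
If the LMIs have order at most $d+1$, each term in (\ref{eq:decomp}) has $\rho_l\geq1$ and hence $d_l\leq d$. Padding the matrices $\B_{ls}$ with zero columns gives (\ref{eq:width}). Conversely, (\ref{eq:small}) states that $\B_l^\top({\bf X}-\x\x^\top)\B_l\succeq{\bf O}$. This is (\ref{eq:K}) for the set ${\cal K}$ of all matrices $\B_l\Z\B_l^\top$ with $\Z\succeq{\bf O}$, and Proposition \ref{prop:upper} applies.
\end{proof}
Let $\sigma$ be the least integer such that some equivalent relaxation is defined by LMIs of order at most $\sigma$. Problem (\ref{eq:shor}) gives $\sigma\leq n+1$. Lemma \ref{lem:lmi} gives $\sigma\geq2$, because $\cA\neq\{{\bf O}\}$. For generic dense Hessian matrices we can determine $\sigma$ up to one unit. The proof uses diagonal dominance, as is done in \cite{Scheiderer25} for smooth convex sets, and the usual transversality argument for generic semidefinite programs \cite{AHO,Shapiro}.
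\begin{thm}
\label{thm:generic}
Let $r$ be the largest nullity of a nonzero matrix in $\cA$. Then $\sigma\leq r+2$. Moreover, for all $(\A^0,\ldots,\A^m)$ satisfying Assumption \ref{ass:1} and lying outside a set of measure zero,
$$
\sigma\in\{r+1,r+2\}\qquad\mbox{and}\qquad \frac{r(r+1)}{2}\leq m,
$$
so that $\sigma\leq(3+\sqrt{8m+1})/2$.
\end{thm}
\begin{proof}
The cone $\cA$ is closed, being the intersection of a finitely generated cone with the positive semidefinite cone. So its matrices of trace one form a compact set. To prove (\ref{eq:width}) with $d=r+1$, it is then enough to find, for each nonzero $\bar{\A}\in\cA$, finitely many $\B_l$ which work for all positive semidefinite matrices near $\bar{\A}$.

After a congruence, $\bar{\A}$ has leading block ${\bf I}_{n-s}$ and is zero elsewhere, with $s\leq r<n$. Write a nearby positive semidefinite matrix as
$$
\A=\left(\begin{array}{cc}{\bf E}&{\bf F}\\{\bf F}^\top&{\bf R}\end{array}\right).
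$$
The block ${\bf E}$ is strictly diagonally dominant with positive diagonal. Hence ${\bf E}=\sum_l\alpha_l{\bf v}_l{\bf v}_l^\top$ with $\alpha_l\geq0$, where the ${\bf v}_l$ are the fixed vectors ${\bf e}_j$ and ${\bf e}_j\pm{\bf e}_{j'}$, $j<j'$, of $\R^{n-s}$. Then
$$
\A=\sum_l\alpha_l\left(\begin{array}{c}{\bf v}_l\\{\bf F}^\top{\bf E}^{-1}{\bf v}_l\end{array}\right)\left(\begin{array}{c}{\bf v}_l\\{\bf F}^\top{\bf E}^{-1}{\bf v}_l\end{array}\right)^{\top}+\left(\begin{array}{cc}{\bf O}&{\bf O}\\{\bf O}&{\bf R}-{\bf F}^\top{\bf E}^{-1}{\bf F}\end{array}\right).
$$
Each term is positive semidefinite, and its range lies in one of the subspaces ${\rm span}\{{\bf v}_l\}\times\R^s$. These have dimension at most $r+1$ and do not depend on $\A$. Taking matrices $\B_l$ whose columns span them, we obtain $\sigma\leq r+2$ from Theorem \ref{thm:blocks}.

We turn to the second statement, which is clear if $r=0$. The symmetric matrices of nullity $s$ form a manifold. At a matrix whose kernel has basis $\W\in\R^{n\times s}$, its tangent space is $\{{\bf Y}:\W^\top{\bf Y}\W={\bf O}\}$. For each nonempty $I\subseteq M_0$, consider $\sum_{i\in I}\lambda_i\A^i$ with all $\lambda_i>0$. As a function of both the multipliers and the Hessian matrices it is a submersion. By the parametric transversality theorem, for almost all Hessian matrices it is transversal to all these manifolds as a function of the multipliers alone, for every $I$.

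Fix such Hessian matrices, with $r\geq 1$. Let $\la^0\in\Lambda$ be such that $\A(\la^0)$ has nullity $r$, let $I$ be the support of $\la^0$, and let $\W$ be a basis of the kernel. By transversality, the matrices $\W^\top\A^i\W$, $i\in I$, span all symmetric matrices of order $r$. They also satisfy the nontrivial relation $\sum_{i\in I}\lambda^0_i\W^\top\A^i\W={\bf O}$. Hence $r(r+1)/2\leq|I|-1\leq m$.

Finally, let (\ref{eq:width}) hold with $d=\sigma-1$. Given $\Z\succ{\bf O}$ of order $r$, choose $\de$ supported on $I$ with $\W^\top\A(\de)\W=\Z$. For small $t>0$ we have $\la^0+t\de\geq{\bf 0}$. Also $\A(\la^0+t\de)\succ{\bf O}$, since its block on the range of $\A(\la^0)$ is positive definite and the Schur complement of this block is $t\Z+O(t^2)$. Now $\W^\top\A(\la^0+t\de)\W=t\Z$. So (\ref{eq:width}) shows that $\Z$ is a sum of positive semidefinite matrices, the $l$-th of which has its range in that of $\W^\top\B_l$.

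The set of such sums is closed, because each summand is bounded by the sum. It therefore contains every rank-one matrix $\boldsymbol{\theta}\boldsymbol{\theta}^\top$. The summands of this matrix must be multiples of it, so $\boldsymbol{\theta}$ lies in the range of some $\W^\top\B_l$. Since $\R^r$ is not a finite union of proper subspaces, $d\geq r$, i.e., $\sigma\geq r+1$.
\end{proof}
\begin{rem}
The bound in terms of $m$ is sharp up to one unit. Let $1\leq s<n$ and $s(s+1)/2\leq m$. Choose $\A^1,\ldots,\A^m$ whose last diagonal blocks of order $s$ span all symmetric matrices of that order. Choose $\A^0$ so that $\A(1,\ldots,1)$ has leading block ${\bf I}_{n-s}$ and is zero elsewhere. At $\la=(1,\ldots,1)$, the Schur complement of the leading block of $\A(\la)$ vanishes and has a surjective derivative. By the implicit function theorem, for all nearby Hessian matrices the same holds at some $\la^0>{\bf 0}$. The last two paragraphs of the proof, with $s$ in place of $r$, then show that Assumption \ref{ass:1} holds and that $\sigma\geq s+1$ on this open set of data.
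\end{rem}
\begin{exam}
Let $m=2$, as in the Celis-Dennis-Tapia problem. For generic Hessian matrices $r\leq1$. So, for every $n$, the semidefinite constraint of order $n+1$ can be replaced by finitely many constraints (\ref{eq:small}) of order three. By Theorem \ref{thm:soc}, it can be replaced by SOC constraints only when $\Gamma$ is a polyhedron.
\end{exam}

\section{Conclusion}
For diagonal QCQPs, the least number of nonlinear constraints in a convex relaxation equivalent to the Shor relaxation is a nonnegative rank, and it is attained by aggregating the constraints $x_j^2\leq z_j$. The relaxation based on classes of variables is optimal for ball, reverse ball and linear constraints, but it can be exponentially larger than necessary already for two general constraints. For non-diagonal QCQPs, the cone of convex Lagrangian Hessians determines both the existence of a SOC formulation and the smallest order of the semidefinite blocks.

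Some questions remain open. Theorem \ref{thm:generic} leaves two possible values for $\sigma$, and its compactness argument gives no bound on the number of blocks. We have also counted constraints rather than nonzero coefficients, and the aggregated constraints may be dense. It would be useful to know when they lead to shorter solution times.

\end{document}
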